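# ALMOST EVERYWHERE STRONG CONVERGENCE OF THE NEAREST NEIGHBOR FUNCTION FITTING ALGORITHM FOR SEQUENTIAL INPUTS WITH NO MINIMAL SPACING

Claude

*Autonomous unpublished manuscript*

Georgiev's nearest neighbor algorithm is studied when nonrandom inputs are added one at a time and may cluster arbitrarily. The errors are independent, identically distributed, centered and nondegenerate, with a moment of order greater than one, and the number of neighbors $k_n$ increases to infinity. Strong convergence at almost every continuity point is proved under a condition that involves the inputs only through their largest gap. If $k_{2n}=O(k_n)$, the condition is also necessary, in the worst case over the inputs, for errors with an exponential moment or a power tail. The same is true for all the errors considered when $k_n$ and the bound on the gaps are powers of $n$. Applications to system identification are given.

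## 1. INTRODUCTION

Suppose that the characteristic $g$ of a memoryless system has to be recovered from the pairs

$$(\xi_l,\; g(\xi_l)+Z_l),\qquad l=1,\dots,n, \tag{1}$$

and that no parametric form of $g$ is available. Georgiev [7] proposed a nearest neighbor algorithm for this problem. He proved its strong pointwise convergence when all gaps between adjacent inputs are of exact order $1/n$. This requirement is easily violated by an experimenter who keeps old measurements and examines some parts of the range more closely than others.

In this paper the inputs form a nonrandom sequence, and no lower bound is imposed on their gaps. The errors are independent, identically distributed, centered and nondegenerate, with a moment of order greater than one. In Section 2 we give a condition on the largest gap $\Delta_n$ and the nondecreasing number of neighbors $k_n\to\infty$ which ensures strong convergence at almost every continuity point. For errors with an exponential moment it reads

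$$k_n\Delta_n\to0,\qquad \sum_n \Delta_n\frac{\log k_n}{k_n}<\infty .$$

When $k_{2n}=O(k_n)$, we show that it cannot be weakened as a condition on the largest gap. We obtain equally exact conditions for errors with power tails, and for all the errors considered when $k_n$ and the bound on $\Delta_n$ are powers of $n$. Once the minimal spacing is dropped, neither the exceptional null set nor the sequential form of the inputs can simply be omitted. Section 3 treats step and frequency responses.

## 2. THE ALGORITHM AND ITS CONVERGENCE

Let $g$ be bounded on $[0,1]$, and let $\xi_1,\xi_2,\dots$ be distinct nonrandom points of $(0,1]$. Throughout, the errors $Z_l$ are independent copies of a variable $Z$ with

$$\mathbf EZ=0,\qquad \mathbf P(Z\ne0)>0,\qquad \mathbf E|Z|^p<\infty\quad\text{for some }p>1 .$$

We write $p'=p/(p-1)$. The letters $c,C$ denote positive constants that may change from line to line.

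Arrange the first $n$ inputs as $x_{1n}<\dots<x_{nn}$, and let $Y_{in}$ and $Z_{in}$ be the corresponding outputs and errors. With $x_{0n}=0$ and $x_{n+1,n}=1$, put

$$\ell_{in}=x_{in}-x_{i-1,n},\qquad \Delta_n=\max_{1\le i\le n+1}\ell_{in}.$$

Let $2\le k_n\le n$, and let $r_n(x)$ be the distance from $x$ to its $k_n$th nearest input. The algorithm is

$$g_n(x)=\sum_{i=1}^n d_{in}(x)Y_{in},\qquad d_{in}(x)=\frac{\ell_{in}}{r_n(x)}K\Big(\frac{x-x_{in}}{r_n(x)}\Big). \tag{2}$$

The sum runs over all observations, as in the proof in [7]. The kernel $K$ is a probability density, nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and continuous at $0$. Fix $u_0\in(0,1]$ such that $K\ge K(0)/2$ on $[-u_0,u_0]$. We consider only $x\in(0,1)$, since at an endpoint part of the mass of $K$ is lost.

Georgiev's theorem assumes that, for some $\alpha,\beta>0$ and $0<t<1$,

$$\Delta_n\le\beta/n, \tag{3}$$

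$$\min_{i\le n}\ell_{in}\ge\alpha/n, \tag{4}$$

$$k_n/n\to0,\qquad k_n\ge cn^t, \tag{5}$$

and $\mathbf E|Z|^{1+1/t}<\infty$. It concludes that, at continuity points of $g$,

$$g_n(x)\to g(x)\quad\text{with probability }1. \tag{6}$$

The weights in (2) go back to Priestley and Chao [14]; see also Benedetti [1]. Georgiev and Greblicki [9] and Georgiev [8] treat general linear estimates under conditions on the weights at the point in question. For (2), such conditions require a lower bound on $r_n(x)$, which is what (4) supplies. Recent work on fixed designs, such as [13], pursues dependent errors. Arbitrary input sequences were considered by Kulkarni and Posner [11], who bound time-averaged risks of the ordinary nearest neighbor rule, and in [12], where the number of neighbors is adapted to the inputs. We know of no earlier condition on the largest gap alone that is exact for (2).

The errors will enter through their quantiles

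$$Q_j=\sup\{z\ge0:\mathbf P(|Z|\ge z)\ge1/j\},$$

which satisfy $\mathbf P(|Z|>Q_j)\le1/j\le\mathbf P(|Z|\ge Q_j)$. Define

$$b(k)=\log k\cdot\max_{2\le j\le k}\frac{Q_j}{\log j},\qquad \psi(k)=\frac{b(k)}k+\mathbf E\big(|Z|-b(k)\big)_+ .$$

The sequence $b(k)$ is nondecreasing, and $b(k)\ge Q_k$. The bound $Q_j\le\|Z\|_pj^{1/p}$ and Hölder's inequality give, for large $k$,

$$c\log k\le b(k)\le k\psi(k)\le Ck^{1/p}. \tag{7}$$

**Theorem 1.** *Let $k_n$ be nondecreasing and tend to infinity. If*

$$k_n\Delta_n\to0\qquad\text{and}\qquad\sum_n\Delta_n\psi(k_n)<\infty, \tag{8}$$

*then (6) holds at every continuity point of $g$ outside a nonrandom Lebesgue null set that does not depend on $g$.*

**Theorem 2.** *Let $k_n$ be nondecreasing, with $k_n\to\infty$ and $k_{2n}=O(k_n)$. Let $\tau_n\downarrow0$ and $\inf_n n\tau_n>0$. Unless*

$$k_n\tau_n\to0\qquad\text{and}\qquad\sum_n\tau_n\frac{b(k_n)}{k_n}<\infty, \tag{9}$$

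*there are an input sequence with $\Delta_n=O(\tau_n)$ and a continuous $g$ such that $\mathbf P(g_n(x)\to g(x))=0$ for all $x$ in a set of positive measure. If only the second condition in (9) fails, this can be achieved for $g=0$ and almost every $x$.*

Call the algorithm *$\tau$-consistent* if (6) holds at almost every continuity point, for every bounded $g$ and every input sequence with $\Delta_n=O(\tau_n)$.

**Corollary.** *Let $k_n$ and $\tau_n$ be as in Theorem 2.*

*(i) If $\psi(k)=O(b(k)/k)$, the algorithm is $\tau$-consistent if and only if (9) holds. This covers errors with $\mathbf Ee^{\theta|Z|}<\infty$ for some $\theta>0$, for which $b(k)\asymp\log k$. It also covers errors with $\mathbf P(|Z|>u)\asymp u^{-q}$, $q>1$, for which $b(k)\asymp k^{1/q}$.*

*(ii) Let $k_n\asymp n^t$ and $\tau_n=n^{-a}$, where $0<t<1$ and $0<a\le1$. If $a=1$, the algorithm is $\tau$-consistent. If $a<1$, it is $\tau$-consistent if and only if $1-a<t<a$ and*

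$$\int_0^\infty\mathbf P(|Z|>u)^{1/q}\,du<\infty,\qquad q=\frac t{t+a-1}. \tag{10}$$

In other cases the sufficient condition and the necessary one differ by the series $\sum\tau_n\mathbf E(|Z|-b(k_n))_+$, and we do not close this gap.

The next theorem bounds the exceptional set and does not require $k_n$ to be monotone.

**Theorem 3.** *Let $k_n\Delta_n\to0$, $k_n\ge cn^t$ and $\Delta_n=O(n^{-a})$, where $0<t<1$, $0<a\le1$ and $a-t/p>1-t$. Then (6) holds at every continuity point outside a nonrandom set of Hausdorff dimension at most*

$$\frac{1-t}{a-t/p}<1 .$$

*Under (3), (4) and (5) this set is empty, for any $p>1$.*

The proofs use three lemmas. Write $U_n(x)=\sum_id_{in}(x)Z_{in}$, and for an interval $I$ put

$$\Lambda_n(I)=\sum_{x_{in}\in I}\ell_{in},\qquad S_n(I)=\sum_{x_{in}\in I}\ell_{in}Z_{in}.$$

Let $r=r_n(x)$ and $0<y<K(0)$. The set $I_y=\{v:K((x-v)/r)>y\}$ is an interval containing $x$. Its length is $r\lambda(y)$, where $\lambda$ depends only on $K$ and $\int_0^{K(0)}\lambda(y)\,dy=1$. Moreover,

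$$\sum_id_{in}(x)=\frac1r\int_0^{K(0)}\Lambda_n(I_y)\,dy,\qquad U_n(x)=\frac1r\int_0^{K(0)}S_n(I_y)\,dy. \tag{11}$$

**Lemma 1.** *We have $r_n(x)\le k_n\Delta_n$. Along any subsequence on which $\Delta_n/r_n(x)\to0$, we have $U_n(x)\to0$ in probability. If also $r_n(x)\to0$, then along that subsequence $\sum_id_{in}(x)\to1$, and $\mathbf Eg_n(x)\to g(x)$ whenever $g$ is continuous at $x$.*

*Proof.* The segment from $x$ to its $k_n$th neighbor has fewer than $k_n$ inputs in its interior. This gives the first claim.

For every interval $I$, the number $\Lambda_n(I)$ differs from the length of $I\cap[0,1]$ by at most $\Delta_n$. Applying this to $I_y\cap J$, for any interval $J$, we get

$$\Big|\sum_{x_{in}\in J}d_{in}(x)-\int_{J\cap[0,1]}\frac1rK\Big(\frac{x-v}r\Big)dv\Big|\le K(0)\frac{\Delta_n}r .$$

If $\Delta_n/r\to0$, the weights therefore have bounded sums, and their maximum tends to zero. The weak law for $U_n(x)$ follows by truncating $Z$. If also $r\to0$, both the total weight and the weight of each fixed neighborhood of $x$ tend to one. This proves the last claim. $\square$

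The second lemma adapts the exponential bound familiar from the theory of maximal segmental sums [10].

**Lemma 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $k$ and every set $W\subset[0,1]^k$ with at most $k^5$ elements,*

$$\mathbf E\max_{w\in W}\Big(\Big|\sum_{l\le k}w_lZ_l\Big|-\varepsilon\sum_{l\le k}w_l\Big)_+\le C_\varepsilon\,k\psi(k).$$

*Proof.* Let $\bar Z=\max(-Q_k,\min(Z,Q_k))$. Replacing each $Z_l$ by $\bar Z_l$ changes the expectation by at most

$$k\,\mathbf E(|Z|-Q_k)_+\le k\,\mathbf E(|Z|-b(k))_++b(k)=k\psi(k).$$

Also $|\mathbf E\bar Z|\le\mathbf E(|Z|-Q_k)_+\le\varepsilon/2$ for large $k$.

Put $\gamma=b(k)/\log k$. Then $|\bar Z|\le\gamma\log k$, and $\mathbf P(|\bar Z|>\gamma\log j)\le1/j$ for $2\le j\le k$. Hence $\mathbf P(|\bar Z|>\gamma u)\le2e^{-u}$ for all $u\ge0$. We can therefore choose $c_\varepsilon>0$, independent of $k$, such that $\theta=c_\varepsilon/\gamma$ satisfies

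$$\|Z\|_p\,\big\|e^{\theta|\bar Z|}-1\big\|_{p'}\le\varepsilon/2 .$$

The inequality $e^v\le1+v+|v|(e^{|v|}-1)$ and Hölder's inequality give $\mathbf Ee^{\pm\theta\bar Z}\le1+\theta\varepsilon\le e^{\theta\varepsilon}$. By Jensen's inequality, $\mathbf Ee^{\theta w(\pm\bar Z-\varepsilon)}\le1$ for $0\le w\le1$.

Let $\bar R$ be the maximum in the lemma, formed from the $\bar Z_l$. Independence gives $\mathbf Ee^{\theta\bar R}\le1+2k^5$. Thus $\mathbf E\bar R\le\theta^{-1}\log(1+2k^5)\le C_\varepsilon b(k)$. $\square$

*Proof of Theorem 1.* We dominate the noise, simultaneously for all $n$ in a dyadic block, by the maximal function of one random measure. Covering inequalities were used to prove almost everywhere convergence for random inputs by Devroye [3].

Fix $\varepsilon>0$ and a large power $N$ of $2$. Let $k\le N$ be a large integer with $k\le k_n$ for all $N<n\le2N$. Divide $\xi_1,\dots,\xi_{2N}$, from left to right, into groups of $k$ consecutive points; the last group may be smaller. For a group $G$, let $[G]$ be its convex hull and put

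$$R_G=\max_{N<n\le2N}\ \max_{I\subset[G]}\big(|S_n(I)|-\varepsilon\Lambda_n(I)\big)_+ ,$$

where $I$ ranges over intervals.

As $n$ varies, the set of points of $G$ already present takes at most $k+1$ values. This set determines the gaps $\ell_{in}$ of all its points except the leftmost one, whose gap lies in $[0,\Delta_N]$. The expression being maximized is convex in that gap, so for an upper bound we may replace the gap by $0$ or $\Delta_N$. After division by $\Delta_N$, this leaves at most $2(k+1)k^2\le k^5$ weight vectors in $[0,1]^k$. By Lemma 2 and (7),

$$\mathbf E(R_G+\Delta_N)\le C_\varepsilon\Delta_N\,k\psi(k). \tag{12}$$

Let $\nu_N$ be the measure that puts mass $R_G+\Delta_N$ at the first point and at the last point of each group $G$. Call $B(x,\rho)=[x-\rho,x+\rho]$ *admissible* if it contains at least $k$ of the first $2N$ inputs. Define

$$M_N(x)=\sup\{\nu_N(B(x,\rho))/\rho:\ B(x,\rho)\text{ is admissible}\}.$$

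A group that meets an admissible interval has its first or last point in that interval. Indeed, otherwise the interval would contain at most $k-2$ of the inputs.

For $N<n\le2N$ and $\rho\ge r_n(x)$, the interval $B(x,\rho)$ is admissible. Summing over the groups, we obtain for every interval $I\subset B(x,\rho)$

$$|S_n(I)|\le\varepsilon\Lambda_n(I)+\rho M_N(x).$$

Apply this to $I_y$, with $\rho=r_n(x)(1+\lambda(y))$, and use (11). Since $B(x,r_n(x))$ also contains an atom of $\nu_N$, we arrive at

$$|U_n(x)|\le\varepsilon\sum_id_{in}(x)+(1+K(0))M_N(x),\qquad\frac{\Delta_n}{r_n(x)}\le M_N(x). \tag{13}$$

Now take $k=k_m$, where $m$ minimizes $\psi(k_m)$ over $N/2<m\le N$. There are at most $3N/k$ groups, and $\Delta_n$ is nonincreasing. Hence (12) gives

$$\mathbf E\,\nu_N(\mathbb R)\le C_\varepsilon N\Delta_N\psi(k)\le C_\varepsilon\sum_{N/2<n\le N}\Delta_n\psi(k_n).$$

By (8), the sum of $\nu_N(\mathbb R)$ over the powers $N$ of $2$ is finite with probability 1.

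The Hardy–Littlewood inequality states that $\{x:M_N(x)>s\}$ has measure at most $C\nu_N(\mathbb R)/s$. The Borel–Cantelli lemma and Fubini's theorem now show that, for almost every $x$, we have $M_N(x)\to0$ with probability 1.

For such $x$, (13) gives $\Delta_n/r_n(x)\to0$. Also $r_n(x)\to0$, by (8) and Lemma 1. The same lemma shows that the bias vanishes if $g$ is continuous at $x$, and (13) yields $\limsup|U_n(x)|\le\varepsilon$ with probability 1. Let $\varepsilon\to0$ along a sequence. $\square$

*Proof of Theorem 3.* Use the preceding construction with $k=\lfloor cN^t\rfloor$, and put $\mu_N=N^{t/p-a}$. An admissible interval $B$ containing $m$ of the first $2N$ inputs meets at most $3m/k$ groups. By (7) and (12),

$$\mathbf E\,\nu_N(B)\le C_\varepsilon(m/k)\mu_N .$$

For small $\eta>0$, let $F_N(\eta)$ be the set of centers of admissible intervals whose radius satisfies $\rho<(m/k)\mu_NN^\eta$.

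If $x\notin F_N(\eta)$, all admissible radii are at least $\mu_N$. Up to a factor $2$, the supremum defining $M_N(x)$ can then be restricted to $O(\log N)$ dyadic radii. Thus $\mathbf EM_N(x)\le C_\varepsilon N^{-\eta}\log N$, which is summable over the powers of $2$. As in the preceding proof, (6) follows at continuity points outside $\limsup_NF_N(\eta)$.

By Vitali's lemma, $F_N(\eta)$ is covered by the fivefold enlargements of disjoint intervals of the above kind. Denote their radii by $\rho_i$ and their counts by $m_i$. Since $m_i\ge k$ and $\sum m_i\le2N$, for $0<s\le1$ we have

$$\sum_i\rho_i^s\le(\mu_NN^\eta)^s\sum_i\frac{m_i}k\le CN^{1-t-s(a-t/p-\eta)}.$$

So $\limsup_NF_N(\eta)$ has dimension at most $(1-t)/(a-t/p-\eta)$. Intersect these sets over a sequence $\eta\to0$.

Under (3), (4) and (5) we may take $a=1$, and an admissible interval has radius at least $\alpha m/(8N)$. Hence $F_N(\eta)$ is empty for large $N$ whenever $\eta<t-t/p$. $\square$

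The converse rests on the phenomenon behind the Erdős–Rényi law [5]: among $k$ errors, some fairly long block has a mean far from zero.

**Lemma 3.** *There is $\varepsilon_0>0$ with the following property. For every large $k$ there are an integer $m=m(k)\asymp b(k)$ and a sign $\sigma=\sigma(k)$ such that*

$$\mathbf P\big(\sigma(Z_1+\dots+Z_m)\ge\varepsilon_0m\big)\ge cm/k .$$

*Proof.* By (7), a lower bound $k^{-1/p'}$ on the probability is sufficient. The sequence $\gamma(k)=b(k)/\log k$ is nondecreasing.

Suppose first that it is bounded. Choose $\varepsilon_0>0$ with $\pi=\mathbf P(Z\ge\varepsilon_0)\in(0,1)$, and take $m=\lfloor\log k/(p'\log(1/\pi))\rfloor$. All $m$ errors are at least $\varepsilon_0$ with probability $\pi^m\ge k^{-1/p'}$.

Now let $\gamma(k)\to\infty$. Let $j$ attain the maximum in the definition of $b(k)$, and put $z=Q_j$ and $u=\lceil z\rceil$. Then $z\to\infty$. Choose $\sigma$ with $\mathbf P(\sigma Z\ge z)\ge1/(2j)$.

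For $i\le u$, consider the event that $\sigma Z_i\ge z$, that the other $u-1$ errors have modulus less than $z$, and that their sum has modulus at most $z/2$. These events are disjoint. Since $z\mathbf P(|Z|\ge z)\to0$, the weak law shows that each has probability at least $1/(4j)$ for large $k$. Therefore

$$\mathbf P\big(\sigma(Z_1+\dots+Z_u)\ge u/4\big)\ge u/(4j)\ge1/j .$$

Take $v=\max(1,\lfloor\log k/(p'\log j)\rfloor)$, $m=vu$ and $\varepsilon_0=1/4$. Then $m\asymp b(k)$. If $v=1$, the required probability is at least $m/(4k)$. If $v>1$, the use of $v$ independent blocks gives the lower bound $j^{-v}\ge k^{-1/p'}$. $\square$

*Proof of Theorem 2.* Let *period* $j$ consist of the steps $2^{j-1}<n\le2^j$. Let $h_j$ be the integer power of $2$ with

$$A\tau_{2^j}\le h_j<2A\tau_{2^j},$$

where the constant $A$ is so large that $1/h_{j+1}\le2^{j-2}$ for all $j$.

For large $j$, use the second half of period $j$ to insert the missing points of the grid $\{h_{j+1},2h_{j+1},\dots,1\}$. All other inputs will be distinct nondyadic numbers. A step $n$ for which nothing is prescribed is *idle*, and its input is placed in $(1-1/n,1)$.

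During period $j$ we then have $\Delta_n\le h_j\le2A\tau_n$. At the start of this period and throughout its first half, the dyadic inputs form exactly the grid with step $h_j$. Put $\kappa_j=k_{2^{j+1}}$. There is $C_1$ such that $\kappa_j/C_1\le k_n\le\kappa_j$ for $2^{j-1}\le n\le2^{j+1}$.

**Case 1: $k_n\tau_n\not\to0$.** Make all remaining steps idle. For infinitely many $j$, the index $n=2^{j-1}$ satisfies $k_nh_j\ge c$. An interval $B(x,\rho)$ with $x\le1/2$ and $\rho\le1/4$ contains at most $2\rho/h_j+O(1)$ of the first $n$ inputs. Hence, along this subsequence, $r_n(x)\ge\rho_0$ for all $x\le1/2$, with a constant $0<\rho_0\le1/4$.

Put $\eta=u_0\rho_0/4$, $J=[1/4,1/4+\eta]$ and $g(v)=\operatorname{dist}(v,J)$. Let $x\in J$. On $[x+2\eta,x+4\eta]$ we have $g\ge\eta$ and $d_{in}(x)\ge K(0)\ell_{in}/2$. Thus, along the subsequence,

$$\mathbf Eg_n(x)\ge\tfrac12K(0)\,\eta\,(2\eta-\Delta_n),$$

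while $U_n(x)\to0$ in probability by Lemma 1. Since $g(x)=0$, convergence to $g(x)$ has probability zero.

**Case 2: $k_n\tau_n\to0$ and the series in (9) diverges.** Take $m_j=m(\kappa_j)$ from Lemma 3. By (7) and the assumptions on $k_n$ and $\tau_n$,

$$m_j\to\infty,\quad m_j=o(\kappa_j),\quad\kappa_j=o(2^j),\quad m_jh_j\to0,\quad\sum_j\frac{2^j}{\kappa_j}\,m_jh_j=\infty. \tag{14}$$

The last relation holds because the terms of (9) with $2^j<n\le2^{j+1}$ add up to at most $C2^jh_jm_j/\kappa_j$.

*A task.* Fix an integer $D\ge2/u_0$. We describe a task performed in the first half of period $j$, omitting the index $j$. Its *site* is a union of consecutive cells of the grid with step $h$. From left to right it consists of $Dm$ cells, a *target* of $2m$ cells, $Dm$ further cells, and one last cell. We require that the site initially contain at most $m$ nondyadic inputs.

First insert $\kappa$ points into the last cell. Next select $m$ cells of the target that have no input in their interior, and perform $\lfloor\kappa/(2C_1m)\rfloor$ *rounds*. In each round, insert one point into the right half of every selected cell, to the left of all points previously inserted there. The task takes at most $2\kappa$ steps.

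Let $x$ belong to the target, and let $n$ be the last step of a round. The points in the last cell give $r_n(x)\le(D+3)mh$. The open interval of radius $Dmh$ about $x$ contains at most $(2D+1)m+1+k_n/2$ inputs, which is less than $k_n$ for large $j$. Hence

$$Dmh\le r_n(x)\le(D+3)mh. \tag{15}$$

Each of the $m$ points of this round has gap at least $h/2$ and lies within $2mh\le u_0r_n(x)$ of $x$. So its weight in (2) is at least $w_0/m$, where $w_0=K(0)/(4(D+3))$.

*Scheduling the tasks.* The first half of period $j$ has room for $\lfloor2^{j-3}/\kappa_j\rfloor$ tasks. By (14), the total length of the available sites is infinite.

For $s=2,3,\dots$ perform a *sweep*, as follows. Starting at $0$, lay adjacent sites from left to right, with as many tasks in each period as the above bound allows, until the point $1-1/s$ is passed. This is possible because the grids are nested, and it takes finitely many periods.

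Before sweep $s$, wait until all later sites are shorter than $1/(2s)$, and all later $m_j$ exceed $2s$ plus the number of points inserted by earlier sweeps. At most $2s$ idle points ever fall in $[0,1-1/(2s)]$. The requirement on each site is therefore met.

Let $T_s$ be the union of the targets of sweep $s$. A target fills at least the fraction $1/(D+2)$ of its site, and the lengths of the sites tend to zero. Hence $\limsup_sT_s$ fills at least this fraction of every subinterval of $(0,1)$. By Lebesgue's density theorem it has full measure.

*Divergence.* Fix $x\in\limsup_sT_s$. Number by $e=1,2,\dots$ the rounds of all tasks whose target contains $x$. Let $n_e$ be the last step of round $e$, and let $\sigma_e$ be the sign from Lemma 3 for its period. Let $X_e$ be $\sigma_e$ times the mean of the $m$ errors of this round.

The events $A_e=\{X_e\ge\varepsilon_0\}$ are independent. By Lemma 3, each task contributes at least a fixed positive amount to $\sum_e\mathbf P(A_e)$, so this series diverges.

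The variable $V_e=\sigma_eU_{n_e}(x)-w_0X_e$ is a linear form in the $\sigma_eZ_l$ with nonnegative coefficients. It tends to zero in probability, by (15), Lemma 1 and the weak law. Harris's inequality [6] states that an increasing event and a decreasing event, determined by independent variables, are nonpositively correlated. Thus, with $A_e'=A_e\cap\{V_e<-w_0\varepsilon_0/2\}$,

$$\mathbf P(A_e')\le\mathbf P(A_e)\,\mathbf P(V_e<-w_0\varepsilon_0/2)=o(\mathbf P(A_e)).$$

Put $H_L=\sum_{e\le L}\mathbf P(A_e)$. Chebyshev's inequality gives $H_L^{-1}\sum_{e\le L}1_{A_e}\to1$ in probability, whereas $H_L^{-1}\sum_{e\le L}1_{A_e'}\to0$ in mean. Consequently, infinitely many of the events $A_e\setminus A_e'$ occur with probability 1. On each of them $|U_{n_e}(x)|\ge w_0\varepsilon_0/2$. For $g=0$ we have $g_n=U_n$, and the proof is complete. $\square$

*Proof of the Corollary.* Splitting the range of $|Z|$ at the quantiles $Q_{2^ik}$ gives

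$$\mathbf E(|Z|-Q_k)_+\le\sum_{i\ge0}\frac{Q_{2^{i+1}k}}{2^ik}. \tag{16}$$

The equivalence in (i) follows from Theorems 1 and 2. In the two examples, $Q_j=O(\log j)$ and $Q_j\asymp j^{1/q}$ respectively. Together with (7) and (16), this gives the stated orders of $b(k)$ and the bound $\psi(k)=O(b(k)/k)$.

In (ii), the case $a=1$ follows from (7) and Theorem 1. Let $a<1$. Condition (9) forces $1-a<t<a$, and is then equivalent to $\sum_i2^{-i/q}b(2^i)<\infty$. Since

$$Q_{2^i}\le b(2^i)\le Ci\sum_{j\le i}Q_{2^j}/j ,$$

this is equivalent to $\sum_j2^{-j/q}Q_{2^j}<\infty$, which is (10) written in terms of quantiles. Theorem 2 gives necessity. For sufficiency, (16) yields

$$\sum_n\tau_n\mathbf E(|Z|-b(k_n))_+\le C\sum_i2^{i(1-1/q)}\sum_{j\ge i}2^{-j}Q_{2^{j+1}} .$$

The right side is finite under (10), because $q>1$. So Theorem 1 applies. $\square$

**Remark 1.** Without (4), the exceptional set cannot be omitted. Under the assumptions of Theorem 2, with $k_n\tau_n\to0$, perform single tasks in sufficiently distant periods, with targets containing a prescribed $x$. The last part of the proof then gives divergence at $x$.

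Nor can the inputs be allowed to change freely with $n$. Let $k_n\to\infty$ and $k_n\le n/2$. At stage $n$, use the grid with step $h=1/\lceil n/2\rceil$ and put all remaining inputs in one cell, so that (3) holds. Suppose that the distance from $x$ to this cell is between $Dh$ and $(D+2)h$. For large $n$ we then have $Dh\le r_n(x)\le(D+3)h$, and the grid point nearest to $x$ has weight at least $w_0$. Since $\sum1/n=\infty$, the cells can be chosen so that this happens infinitely often for every $x\in(0,1)$. Then $U_n(x)$ tends to zero in probability at no point.

**Remark 2.** In (1) each error stays with its input. The appeal to Pruitt's theorem [15] in [7] corresponds instead to numbering the errors by rank, $Z_{in}=Z_i$, with inputs that may change with $n$. Lemma 2 also covers that model.

Assume (3), (5) and $p>1/t$. Apply the lemma to $Z_1,\dots,Z_{2N}$ and the vectors $(\ell_{in}1_{\{x_{in}\in I\}}/\Delta_n)_i$, for all intervals $I$ and all $N<n\le2N$. There are at most $(2N)^3$ such vectors. By (7) and (11),

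$$|U_n(x)|\le\varepsilon\sum_id_{in}(x)+K(0)R_N\frac{\Delta_n}{r_n(x)},\qquad\mathbf ER_N\le C_\varepsilon N^{1/p},$$

where $R_N$ does not depend on $x$. Fix $1/p<s<t$. Then $R_N=o(N^s)$ with probability 1, as $N$ runs through the powers of $2$. Hence (6) holds at each continuity point where $r_n(x)\ge cn^{s-1}$ for large $n$.

Under (4), every point has this property. This gives Georgiev's theorem with any $p>1/t$, in line with Chow's theorem on delayed sums [2]. Without (4), but for sequential inputs, almost every point has it. Indeed, the set of points having at least $cN^t$ of the first $2N$ inputs within distance $N^{s-1}$ has measure $O(N^{s-t})$, which is summable over the powers of $2$.

## 3. APPLICATIONS IN DYNAMICAL SYSTEM IDENTIFICATION

Let $g$ be the step response of a linear system of unknown order, assumed bounded on $[0,1]$. As in [7], the errors at distinct instants are independent and identically distributed. Take every second instant from the van der Corput sequence $1/2,1/4,3/4,1/8,\dots$. The remaining instants may be any distinct nondyadic points fixed in advance, for example points concentrated on a fast transient. Then (3) holds, while (4) may fail by any margin.

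With $k_n=\lceil n^{4/5}\rceil$ and errors of finite variance, Theorem 3 gives (6) at all continuity points outside a set of dimension at most $1/3$. For Gaussian errors far fewer neighbors suffice. Let $k_n$ be nondecreasing, with

$$k_n\asymp\log n\,(\log\log n)^s .$$

If $s>2$, then (6) holds at almost every continuity point. If $s\le2$, Theorem 2 provides a sequence of instants satisfying (3) for which the estimate of $g=0$ diverges almost everywhere.

The same results apply to the amplitude and phase of a frequency response, measured at frequencies rescaled to $(0,1]$. The frequencies may also be random, provided that they are independent of the errors, since we can then condition on them. If all that is known about them is $\Delta_n=O(n^{-a})$, the Corollary shows how coarse they may be.

For Gaussian errors, the single choice $k_n=\lceil\sqrt n\,\rceil$ gives $\tau$-consistency for every $1/2<a\le1$. For $a\le1/2$ no sequence $k_n$ covered by Theorem 2 does so, because (9) implies $\sum\tau_n^2<\infty$. For $a=3/4$ and $k_n=\lceil\sqrt n\,\rceil$, the exact requirement on the errors is

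$$\int_0^\infty\sqrt{\mathbf P(|Z|>u)}\,du<\infty ,$$

which is strictly stronger than finite variance.

Inputs chosen in response to earlier outputs are not covered by these results. For independent, identically distributed inputs and nearest neighbor rules with weights based on ranks, see Devroye [4] and Walk [16].
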